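# Multiple Source Adaptation without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi divergence guarantee of Mansour, Mohri and Rostamizadeh for multiple source adaptation is obtained by averaging the source hypotheses and requires a convex loss. This paper proves the guarantee for an arbitrary bounded loss, without its slack term, using a deterministic rule that evaluates a single source hypothesis at each point. The rule compares monotone functions of the domain posteriors, and on every source it is at least as accurate as that source's own hypothesis. We then determine the cost of allowing only one weight per source: the optimal loss factor is $\Theta(\log\omega)$, where $\omega$ is the largest number of sources sharing a point, whatever the total number of sources. We also analyze approximate distributions, for which only the induced ranking of the points matters. Finally, we replace the maximum loss in the guarantee by moments of the source losses, for all orders $\alpha\ge2$ at once, at a price whose order we show to be optimal.

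## 1 Introduction

A predictor is often applied to data distributed differently from the data it was trained on. In many applications several such predictors are available, each specialized to one domain, while the test points come from an unknown blend of these domains or from something close to one. Deriving a single accurate predictor from them is the *multiple source adaptation* problem.

Mansour, Mohri and Rostamizadeh [7] formalized the problem as follows. The learner is given distributions $Q_1,\ldots,Q_k$ and hypotheses $h_1,\ldots,h_k$, where $h_i$ has loss at most $\epsilon$ on $Q_i$. They proposed the *distribution weighted combinations*

$$h_z(x)=\sum_{i=1}^k\frac{z_iQ_i(x)}{\sum_jz_jQ_j(x)}\,h_i(x).\qquad(1)$$

The main theorem of their subsequent paper [8, Theorem 5] concerns a convex loss bounded by $M$. It states that, for a fixed target function and any $\delta>0$, some smoothed version $h$ of (1) satisfies

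$$\mathcal L_P(h)\le\big[d_\alpha(P\|\mathcal Q)\,(\epsilon+\delta)\big]^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}\qquad(2)$$

for every target distribution $P$. Here $d_\alpha(P\|\mathcal Q)$ is the exponential of the Rényi divergence from $P$ to the mixtures of the sources.

Hoffman et al. [4] extended this theory to stochastic labels and gave an algorithm converging to a stationary point. Cortes et al. [1] replaced the densities by estimated domain posteriors. Zemer et al. [12] gave a convex program that uses only domain-level risks, with an additional term in the bound. All of these results average the hypotheses and assume a convex loss. But parse trees, translations or programs cannot be averaged, and the 0-1 loss of a thresholded prediction is not convex. Averaging also requires running all $k$ hypotheses on each input.

The alternative is to route each input to one hypothesis. Dann et al. [2] study routing as a multiple source problem and bound the regret on a mixture by a combination of the source regrets and an estimation term. Drawing an index at random with the weights in (1) handles any loss, but only in expectation. Randomized predictors can be rounded in related settings [5, 9, 10], at the cost of an additive error and of a predictor that stores individual inputs or random choices.

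This paper shows that neither averaging nor randomization is needed. Consider the rules that select the source maximizing $\phi_i(p_i(x))$, where $p_i(x)$ is the posterior probability of source $i$ and $\phi_i$ is non-decreasing. Our first main result is that any such rule with minimal loss on the *pooled* sources satisfies (2) with $\delta=0$, for any loss (Theorem 4). No fixed point or minimax problem has to be solved. The proof applies the list update of multi-group learning, due to Tosh and Hsu [11] and Globus-Harris et al. [3], to the level sets of the posteriors.

Our second main result concerns the direct counterpart of (1), which selects the source maximizing $z_iQ_i(x)$. With equal weights this is the maximum combining rule of [8], whose bound on mixtures is $k\epsilon$. We show that suitable weights achieve $O(\epsilon\log\omega)$, where $\omega\le k$ is the largest number of sources that give positive probability to a common point. We also show that this order is optimal (Theorems 6 and 7). Thus, the nonlinearity of the functions $\phi_i$ in the first result is necessary.

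Section 2 gives the definitions. Section 3 proves these results, for known and unknown targets. Section 4 treats approximate distributions and strengthens the guarantee of [1]. Section 5 sharpens the dependence of (2) on $M$, also for convex losses, and proves a matching lower bound.

## 2 Preliminaries

### 2.1 Multiple Source Adaptation Problem

Let $\mathcal X$ be a finite input space, $\mathcal Y$ any set, $f\colon\mathcal X\to\mathcal Y$ the target function, and $L\colon\mathcal Y\times\mathcal Y\to[0,\infty)$ any loss. We write $\mathcal L_P(h)=\mathrm E_{x\sim P}[L(h(x),f(x))]$ and

$$\ell_i(x)=L(h_i(x),f(x)),\qquad\epsilon_i=\mathcal L_{Q_i}(h_i),\qquad\epsilon=\max_i\epsilon_i .$$

Let $M$ be an upper bound on the functions $\ell_i$. Sections 3 and 4 also cover stochastic labels with a common conditional distribution, by taking $\ell_i(x)$ to be the conditional expected loss.

For $\lambda$ in the simplex $\Delta$ of $\mathbb R^k$, let $Q_\lambda=\sum_i\lambda_iQ_i$ and $\epsilon_\lambda=\sum_i\lambda_i\epsilon_i$. Let $\mathcal Q$ be the set of these mixtures and $Q_u$ the uniform one. We assume $Q_u>0$, since a target with mass outside the support of $Q_u$ has infinite divergence from $\mathcal Q$. The *posterior* of source $i$ and the *overlap* of the sources are

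$$p_i(x)=\frac{Q_i(x)}{kQ_u(x)},\qquad\omega=\max_x\big|\{i:Q_i(x)>0\}\big|.$$

A *selection rule* is a map $\sigma\colon\mathcal X\to[1,k]$. It defines the hypothesis $h_\sigma(x)=h_{\sigma(x)}(x)$, with loss $\ell_\sigma(x)=\ell_{\sigma(x)}(x)$. The rule is *monotone* if

$$\sigma(x)=\operatorname*{argmax}_i\ \phi_i(p_i(x))\qquad(3)$$

for non-decreasing functions $\phi_i\colon\mathbb R\to\mathbb R$, with ties going to the smallest index. It is a *weighted maximum rule* if $\phi_i(t)=z_it$ with all $z_i>0$, that is, if $\sigma(x)=\operatorname{argmax}_iz_iQ_i(x)$.

Like the weights in (1), these rules see a test point only through its posteriors. As with the weights in [7, 8], the choice of a good rule depends on $f$ through expected losses. There are finitely many selection rules, so minimizers exist and every sequence of rules has a constant subsequence.

### 2.2 Rényi Divergence

For $\alpha>1$, the exponential of the Rényi divergence is

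$$d_\alpha(P\|Q)=\Big[\sum_x\frac{P^\alpha(x)}{Q^{\alpha-1}(x)}\Big]^{\frac1{\alpha-1}},$$

and $d_\alpha(P\|\mathcal Q)=\inf_\lambda d_\alpha(P\|Q_\lambda)$. A bound containing an infinite divergence is read as $+\infty$. Throughout, $\gamma=\frac{\alpha-1}{\alpha}$. We use the following consequence of Hölder's inequality.

**Lemma 1 ([8])** *For any distributions $P$ and $Q$, any $\ell\colon\mathcal X\to[0,M]$ and any $\alpha>1$,*

$$\mathrm E_P[\ell]\le\big[d_\alpha(P\|Q)\,\mathrm E_Q[\ell^{1/\gamma}]\big]^\gamma\le\big[d_\alpha(P\|Q)\,\mathrm E_Q[\ell]\big]^\gamma M^{\frac1\alpha}.$$

## 3 Multiple Source Adaptation Guarantees

### 3.1 Known Target Distribution

A learner who knows $P$ can compute the mixture $Q_\lambda$ closest to it. One weight per source then suffices to extend the known-target guarantee [8, Theorem 2] to any loss. The proof uses the classical exponential race, or Gumbel-max trick (see [6]).

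**Theorem 2** *For any $\lambda\in\Delta$, there is a weighted maximum rule $\sigma$ such that, for all $P$ and $\alpha>1$,*

$$\mathcal L_P(h_\sigma)\le\big[d_\alpha(P\|Q_\lambda)\,\epsilon_\lambda\big]^\gamma M^{\frac1\alpha}.$$

**Proof:** By Lemma 1, it suffices to obtain $\mathcal L_{Q_\lambda}(h_\sigma)\le\epsilon_\lambda$. Suppose first that all $\lambda_i$ are positive. Let $z_i=\lambda_i/E_i$, where the $E_i$ are independent standard exponential variables. The rule selects the smallest of the variables $E_i/(\lambda_iQ_i(x))$, which are exponential with rates $\lambda_iQ_i(x)$. Hence $\sigma(x)=i$ with probability $\lambda_iQ_i(x)/Q_\lambda(x)$, and

$$\mathrm E\big[\mathcal L_{Q_\lambda}(h_\sigma)\big]=\sum_x\sum_i\lambda_iQ_i(x)\ell_i(x)=\epsilon_\lambda .$$

Some value of $z$ does at least as well as this expectation. For general $\lambda$, take positive vectors converging to $\lambda$ and a constant subsequence of the resulting rules. ∎

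### 3.2 Unknown Target Distribution

We now need one rule that is accurate on all sources simultaneously. For later use, we state the key lemma for arbitrary *scores* $s_1,\ldots,s_k\colon\mathcal X\to\mathbb R$. A rule is *$s$-monotone* if it has the form (3) with $s_i$ in place of $p_i$.

**Lemma 3** *Let $\sigma$ minimize $\mathcal L_{Q_u}(h_\sigma)$ among the $s$-monotone rules. Then, for any $j\in[1,k]$ and any non-decreasing $g\colon\mathbb R\to[0,\infty)$,*

$$\sum_xQ_u(x)\,g(s_j(x))\,\big(\ell_\sigma(x)-\ell_j(x)\big)\le0 .$$

**Proof:** Fix $\theta\in\mathbb R$ and add a large positive constant to $\phi_j$ on $[\theta,\infty)$. The function remains non-decreasing. The new rule selects $j$ wherever $s_j(x)\ge\theta$ and agrees with $\sigma$ elsewhere. By the minimality of $\sigma$,

$$\sum_{x:\,s_j(x)\ge\theta}Q_u(x)\big(\ell_\sigma(x)-\ell_j(x)\big)\le0 .\qquad(4)$$

Let $\theta_1<\cdots<\theta_N$ be the values of $s_j$. Set $c_1=g(\theta_1)$, and $c_a=g(\theta_a)-g(\theta_{a-1})$ for $a>1$. Then $c_a\ge0$ and $g(s_j(x))=\sum_ac_a1_{s_j(x)\ge\theta_a}$. Summing (4) with these coefficients proves the lemma. ∎

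We can now prove the first main result.

**Theorem 4** *Let $L$ be any loss and let $\sigma$ minimize $\mathcal L_{Q_u}(h_\sigma)$ among the monotone rules. Then $\mathcal L_{Q_j}(h_\sigma)\le\epsilon_j$ for all $j\in[1,k]$. Moreover, for every distribution $P$ and every $\alpha>1$,*

$$\mathcal L_P(h_\sigma)\le\inf_{\lambda\in\Delta}\big[d_\alpha(P\|Q_\lambda)\,\epsilon_\lambda\big]^\gamma M^{\frac1\alpha}\le\big[d_\alpha(P\|\mathcal Q)\,\epsilon\big]^\gamma M^{\frac1\alpha}.$$

**Proof:** Apply Lemma 3 with $s_i=p_i$ and $g(t)=k\max(t,0)$. Since $kQ_up_j=Q_j$, this gives $\mathcal L_{Q_j}(h_\sigma)\le\epsilon_j$. By linearity, $\mathcal L_{Q_\lambda}(h_\sigma)\le\epsilon_\lambda\le\epsilon$ for all $\lambda$, and Lemma 1 concludes the proof. ∎

For two sources, the rule is a single threshold on $p_1$. In general, the functions $\phi_i$ may have many steps, but a few suffice for nearly the same bound.

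A *list* is a sequence of tests $(j,\theta)$. At $x$, it selects the index $j$ of the first test with $p_j(x)\ge\theta$. A list in which every point passes some test is a monotone rule. Indeed, give the tests positive priorities decreasing along the list, and let $\phi_j(t)$ be the largest priority of a test $(j,\theta)$ with $\theta\le t$, or $0$ if there is none. The next proof runs the algorithm of [3, 11] on a geometric grid of tests.

**Theorem 5** *For any $\delta\in(0,1/5]$, there is a list $\sigma$ of $O\big(\frac k\delta\log\frac k\delta\big)$ tests such that $\mathcal L_{Q_j}(h_\sigma)\le(1+4\delta)\epsilon$ for all $j$. Given access to expected losses, it is found by local search in at most $2k^2/\delta$ moves.*

**Proof:** Let $m$ be the least integer with $(1+\delta)^{-m}\le\delta/k$. Let $\theta_a=(1+\delta)^{-a}$ for $a\in[0,m]$, and $\theta_{m+1}=0$. Rounding $p_j$ down to this grid gives

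$$\tilde p_j=\sum_{a=0}^m(\theta_a-\theta_{a+1})1_{p_j\ge\theta_a},\qquad\tilde p_j\le p_j\le(1+\delta)\tilde p_j+\delta/k .$$

Start with all the tests $(j,\theta_a)$, $a\le m$, sorted by decreasing threshold. Since $\max_jp_j(x)\ge1/k$, every $x$ passes a test, and the selected index $i$ satisfies $p_i(x)\ge1/(2k)$. This means $Q_u(x)\le2Q_i(x)$, so initially $\mathcal L_{Q_u}(h_\sigma)\le2k\epsilon$.

As long as moving some test to the front decreases $\mathcal L_{Q_u}(h_\sigma)$ by more than $\delta\epsilon/k$, make that move. There are at most $2k^2/\delta$ moves. At the end, every test satisfies

$$\sum_{x:\,p_j(x)\ge\theta_a}Q_u(x)\big(\ell_\sigma(x)-\ell_j(x)\big)\le\delta\epsilon/k .$$

The coefficients $\theta_a-\theta_{a+1}$ sum to one, so $k\sum_xQ_u\tilde p_j\ell_\sigma\le\epsilon_j+\delta\epsilon$. Therefore

$$\mathcal L_{Q_j}(h_\sigma)=k\sum_xQ_up_j\ell_\sigma\le(1+\delta)^2\epsilon+\delta\,\mathcal L_{Q_u}(h_\sigma).$$

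Since $\mathcal L_{Q_u}(h_\sigma)\le\max_j\mathcal L_{Q_j}(h_\sigma)$, this maximum is at most $(1+\delta)^2\epsilon/(1-\delta)\le(1+4\delta)\epsilon$. ∎

Neither the length of the list nor the number of moves depends on $|\mathcal X|$, $M$ or $\epsilon$.

### 3.3 Simple Combining Rules

This section examines weighted maximum rules when the target is unknown. The argument of Lemma 3 no longer applies, because the region gained by increasing $z_j$ depends on the other weights.

We minimize instead a potential that changes with the weights. Consider the points where $j$ is outweighed by a factor between $t$ and $2t$. Minimality limits the loss of source $j$ on these points to $O(\epsilon_j)$, for each $t$. A linear constraint on the weights then ensures that only $O(\log\omega)$ such scales contribute.

**Theorem 6** *Let $\rho=8\ln(1+\omega/2)$. For any loss, there is a weighted maximum rule $\sigma$ such that $\mathcal L_{Q_j}(h_\sigma)\le\rho\,\epsilon_j$ for all $j$. Hence, for all $P$ and $\alpha>1$,*

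$$\mathcal L_P(h_\sigma)\le\big[\rho\,d_\alpha(P\|\mathcal Q)\,\epsilon\big]^\gamma M^{\frac1\alpha}.\qquad(5)$$

**Proof:** Fix $\eta>0$ and let $q_i=Q_i/(\epsilon_i+\eta)$, so that $\sum_xq_i(x)\ell_i(x)\le1$. Let $S_j$ be the support of $Q_j$.

*Admissible weights.* Define the non-negative $k\times k$ matrix $A$ by

$$A_{ji}=\frac1{2\omega}\sum_{x\in S_j}q_i(x)\ell_i(x).$$

Each point lies in at most $\omega$ of the sets $S_j$, so every column of $A$ sums to at most $1/2$. Thus $B=\sum_{n\ge0}A^n$ converges, $B\ge I$ entrywise, and every column of $B$ sums to at most $2$. Let $Z=\{Bv:v\in[1,\infty)^k\}$. For $z=Bv\in Z$ we have $z=v+Az$, and therefore

$$z_j\ge1,\qquad\sum_{x\in S_j}\sum_iz_iq_i(x)\ell_i(x)\le2\omega z_j .\qquad(6)$$

*The potential.* For $z\in Z$, let

$$W_z(x)=\max_iz_iq_i(x),\qquad\Phi_x(z)=\sum_i\frac{(z_iq_i(x))^2}{W_z(x)}\,\ell_i(x),\qquad\Phi(z)=\sum_x\Phi_x(z).$$

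Choose $z\in Z$ with $\Phi(z)\le\inf_Z\Phi+\eta$, and let $\sigma(x)=\operatorname{argmax}_iz_iq_i(x)$. This is a weighted maximum rule, and

$$W_z(x)\,\ell_\sigma(x)\le\Phi_x(z)\le\sum_iz_iq_i(x)\ell_i(x).\qquad(7)$$

*Increasing one weight.* Fix $j$ and $t\ge1$. Let $z'=z+(t-1)z_jBe_j$, where $e_j$ is the $j$th unit vector. Then $z'\in Z$ and

$$z'\ge z,\qquad z'_j\ge tz_j,\qquad\sum_i(z'_i-z_i)\le2(t-1)z_j .$$

For $0\le a\le a'\le W'$, we have $(a'^2-a^2)/W'\le2(a'-a)$. Taking $a=z_iq_i(x)$, $a'=z'_iq_i(x)$ and $W'=W_{z'}(x)$ gives

$$\Phi_x(z')\le\frac{W_z(x)}{W_{z'}(x)}\,\Phi_x(z)+2\sum_i(z'_i-z_i)q_i(x)\ell_i(x).$$

Summing over $x$ and using $\Phi(z)\le\Phi(z')+\eta$, we obtain

$$\sum_x\Big(1-\frac{W_z(x)}{W_{z'}(x)}\Big)\Phi_x(z)\le4(t-1)z_j+\eta ,\qquad(8)$$

where every term on the left is non-negative.

For $x\in S_j$, let $\tau(x)=W_z(x)/(z_jq_j(x))\ge1$. Since $W_{z'}(x)\ge tz_jq_j(x)$, the coefficient of $\Phi_x(z)$ in (8) is at least $(1-\tau(x)/t)_+$. Also, (6) and (7) give $\sum_{x\in S_j}\Phi_x(z)\le2\omega z_j$. These two bounds imply

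$$\sum_{x\in S_j}\Big(1-\frac{\tau(x)}t\Big)_+\Phi_x(z)\le4z_j\min\{t-1,\omega/2\}+\eta .\qquad(9)$$

*Summing over scales.* Integrate (9) against $2\,dt/t^2$ on $[1,\infty)$, using

$$\int_1^\infty\Big(1-\frac\tau t\Big)_+\frac{2\,dt}{t^2}=\frac1\tau\quad(\tau\ge1),\qquad\int_1^\infty\min\{t-1,\omega/2\}\frac{dt}{t^2}=\ln(1+\omega/2).$$

Together with (7), this yields

$$z_j\sum_xq_j(x)\ell_\sigma(x)\le\sum_{x\in S_j}\frac{\Phi_x(z)}{\tau(x)}\le\rho z_j+2\eta .$$

Since $z_j\ge1$, we get $\mathcal L_{Q_j}(h_\sigma)\le(\rho+2\eta)(\epsilon_j+\eta)$ for every $j$. Letting $\eta\to0$ along a sequence on which $\sigma$ is constant proves the first claim. Lemma 1 then gives (5). ∎

### 3.4 Lower Bound

We now show that the logarithm in Theorem 6 is necessary, already in binary classification. The sources are the nodes of a tree. To avoid the errors of a node, its children need a total weight at least twice its own. To avoid the errors of the leaves, the root needs a weight that is not too small compared to theirs. For a deep enough tree these requirements are incompatible.

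**Theorem 7** *Let $L$ be the 0-1 loss. For every integer $m\ge2$, there is an instance with Boolean hypotheses, overlap $\omega\le2^m$, $k=2^{O(m\log m)}$ sources and $\epsilon_1=\cdots=\epsilon_k=\epsilon>0$, in which every weighted maximum rule $\sigma$ satisfies*

$$\max_j\mathcal L_{Q_j}(h_\sigma)\ge\frac m{16}\,\epsilon .$$

**Proof:** Let $n=\lceil3\log_2m\rceil$ and $c=8/m$. The sources are the nodes of the complete $2^m$-ary tree of depth $n$, with root $o$. We define two kinds of points, each with an *owner*, and masses $q_i$ on them. Masses not mentioned are zero.

- For each internal node $u$ and each level $a\in[1,m]$, partition the children of $u$ into $2^a$ blocks of equal size. For each block $C$, create a point owned by $u$, with $q_u=2^{-a}/m$ and $q_v=1/8$ for all $v\in C$.
- For each leaf $v$ and each $b\in[1,mn]$, create a point $x_{v,b}$ owned by $v$, with $q_v=1/(mn)$ and $q_o=c^n2^{-b}/(2mn)$.

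For each source $i$, the points owned by $i$ have total $q_i$-mass one. Choose $\epsilon>0$ so small that every $\epsilon q_i$ has total mass less than one. Let $Q_i=\epsilon q_i$ on the points above, and put the remaining mass of $Q_i$ on a new point with no owner, a different one for each $i$. Let $f=0$, and let $h_i$ be the indicator of the points owned by $i$.

Then $\epsilon_i=\epsilon$, $\omega\le2^{m-1}+1\le2^m$ and $k\le2^{mn+1}$. A selection rule errs at a point exactly when it selects the owner. Suppose, for a contradiction, that some weights $z$ give a loss below $m\epsilon/16$ on every source.

*From a node to its children.* Fix an internal node $u$. For each child $v$, let $a_v$ be the least $a\in[1,m]$ with $z_v\ge c\,2^{-a}z_u$, and let $a_v=\infty$ if there is none. Call a block *protected* if $u$ is not selected at its point, and let $N_a$ be the number of protected blocks of level $a$.

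A protected block of level $a$ contains a child $v$ with $z_v/8\ge z_u2^{-a}/m$, that is, with $a_v\le a$. The blocks of one level are disjoint, so $N_a\le|\{v:a_v\le a\}|$.

Each child belongs to $m$ blocks, and each unprotected one adds $\epsilon/8$ to its loss. Thus more than $m/2$ of its blocks are protected. A block of level $a$ contains a fraction $2^{-a}$ of the children, so averaging over the children gives

$$\frac m2<\sum_{a=1}^m2^{-a}N_a\le\sum_v\sum_{a\ge a_v}2^{-a}=2\sum_v2^{-a_v}.\qquad(10)$$

*From the root to the leaves.* Let $w_o=1$, and let $w_v=2^{-a_v}w_u$ for each child $v$ of $u$. By induction on the depth, using (10) and the definition of $a_v$,

$$\sum_{v\text{ leaf}}w_v\ge(m/4)^n=(2/c)^n,\qquad z_v\ge c^nw_vz_o\ \text{ for every leaf }v .$$

*From the leaves to the root.* If a leaf $v$ has $w_v>0$, then $w_v=2^{-b}$ for some $b\in[1,mn]$. At the point $x_{v,b}$,

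$$z_vq_v\ge\frac{c^n2^{-b}z_o}{mn}=2z_oq_o ,$$

so the owner $v$ is selected. Since $2^n\ge m^3$ and $n\le3m$, it follows that

$$\mathcal L_{Q_o}(h_\sigma)\ge\frac{\epsilon\,c^n}{2mn}\sum_{v\text{ leaf}}w_v\ge\frac{2^n\epsilon}{2mn}\ge\frac m6\,\epsilon ,$$

a contradiction. ∎

The lower bound applies to (5) at every order $\alpha$. Take a source $j$ with $\mathcal L_{Q_j}(h_\sigma)\ge m\epsilon/16$, and let $P$ be $Q_j$ conditioned on the errors of $h_\sigma$. Then $\mathcal L_P(h_\sigma)=M=1$ and $d_\alpha(P\|\mathcal Q)\le16/(m\epsilon)$, so (5) requires $\rho\ge m/16$.

The optimal factor for weighted maximum rules is therefore $\Theta(\log\omega)$. As a function of $k$ alone, it lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$, since isolated sources can be added to the instance. By Theorems 2 and 4, the factor drops to one if the target is known or if monotone rules are allowed.

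## 4 Approximate Distributions

In practice, the posteriors are replaced by the outputs $s_i$ of a domain classifier. Cortes et al. [1] analyze this case through the estimates $\widehat Q_i\propto Q_us_i$, so their bound is sensitive to the calibration of the classifier. The $s$-monotone rules depend only on how each $s_i$ ranks the points.

Call a distribution $\widehat Q_i$ a *recalibration* of $s_i$ if $\widehat Q_i(x)=Q_u(x)g_i(s_i(x))$ for some non-decreasing $g_i\ge0$. One rule satisfies the following bounds for all recalibrations, none of which has to be computed.

**Theorem 8** *Let $\sigma$ minimize $\mathcal L_{Q_u}(h_\sigma)$ among the $s$-monotone rules. For any recalibrations $\widehat Q_1,\ldots,\widehat Q_k$, any $P$ and any $\alpha>1$,*

$$\mathcal L_P(h_\sigma)\le\Big[\widehat\epsilon\,\max_id_{2\alpha-1}(Q_i\|\widehat Q_i)\Big]^\gamma d_{2\alpha}(P\|\mathcal Q)^{\frac{2\alpha-1}{2\alpha}}M^{\frac1\alpha},\qquad(11)$$

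$$\mathcal L_P(h_\sigma)\le\Big[d_\alpha(P\|\mathcal Q)\big(\sqrt\epsilon+2H\sqrt M\big)^2\Big]^\gamma M^{\frac1\alpha},\qquad(12)$$

*where $\widehat\epsilon=\big[\epsilon\max_id_\alpha(\widehat Q_i\|Q_i)\big]^\gamma M^{1/\alpha}$ and $H=\max_i\big\|Q_i^{1/2}-\widehat Q_i^{1/2}\big\|_2$.*

**Proof:** By Lemma 3, $\mathcal L_{\widehat Q_i}(h_\sigma)\le\mathcal L_{\widehat Q_i}(h_i)$ for every $i$. By Lemma 1, the right-hand side is at most $\widehat\epsilon$. Lemma 1 with order $2\alpha-1$ then gives

$$\mathcal L_{Q_i}(h_\sigma)\le\big[d_{2\alpha-1}(Q_i\|\widehat Q_i)\,\widehat\epsilon\,\big]^{\frac{2\alpha-2}{2\alpha-1}}M^{\frac1{2\alpha-1}}.$$

The maximum of these bounds over $i$ holds for every mixture, and Lemma 1 with order $2\alpha$ yields (11).

For any $\ell\colon\mathcal X\to[0,M]$, the triangle inequality for the vectors $(Q_i\ell)^{1/2}$ and $(\widehat Q_i\ell)^{1/2}$ gives

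$$\big|\mathrm E_{Q_i}[\ell]^{1/2}-\mathrm E_{\widehat Q_i}[\ell]^{1/2}\big|\le H\sqrt M .$$

Applying this to $\ell_\sigma$ and to $\ell_i$, together with the first inequality of the proof, shows that $\mathcal L_{Q_i}(h_\sigma)^{1/2}\le\sqrt\epsilon+2H\sqrt M$. Lemma 1 yields (12). ∎

With linear $g_i$, (11) is the general guarantee of [1], here without convexity or slack. If each $s_i$ is any strictly increasing transformation of $p_i$, we may take $\widehat Q_i=Q_i$, and (12) recovers the bound for exact distributions.

## 5 Multiple Divergence Orders

The factor $M^{1/\alpha}$ in (2) is pessimistic when large losses are rare. Define

$$\mu(r)=\max_i\mathrm E_{Q_i}[\ell_i^r]\le\epsilon M^{r-1}\qquad(r\ge1).$$

For a fixed $\alpha$, applying Theorem 4 to the loss $L^{1/\gamma}$ and using the first inequality of Lemma 1 gives the better bound $[d_\alpha(P\|\mathcal Q)\,\mu(1/\gamma)]^\gamma$. However, the rule now depends on $\alpha$, while the best order depends on the unknown target. We therefore look for one hypothesis $h$ such that

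$$\mathcal L_P(h)\le\big[\kappa\,d_\alpha(P\|\mathcal Q)\,\mu(1/\gamma)\big]^\gamma\quad\text{for all }P\text{ and all }\alpha\ge2 .\qquad(13)$$

**Theorem 9** *Assume $\epsilon>0$, and let $R=\ln(M/\epsilon)$ and $n=\max\{1,\lceil\sqrt R\,\rceil\}$. For any $\delta\in(0,1]$, there is a monotone rule $\sigma$ such that $\mathcal L_{Q_i}(h_\sigma)\le(1+\delta)\epsilon$ for all $i$ and $h_\sigma$ satisfies (13) with $\kappa=6n/\delta$.*

**Proof:** By Hölder's inequality, $\Lambda=\ln\mu$ is convex on $[1,2]$. For $1\le r<r'$, Jensen's inequality and the bound on the loss give

$$\epsilon^{r'-r}\mu(r)\le\mu(r)^{r'/r}\le\mu(r')\le M^{r'-r}\mu(r).$$

Thus the slopes of $\Lambda$ lie in $[\ln\epsilon,\ln M]$.

Let $T$ consist of the points $1+a/n$, $a\in[0,n]$, and, for each $a\in[1,n-1]$, a minimizer over $[1,2]$ of $\Lambda(r)-(\ln\epsilon+aR/n)r$. Then $|T|\le2n$. An interval between consecutive points of $T$ has length at most $1/n$. On it, the slope of $\Lambda$ crosses none of the values $\ln\epsilon+aR/n$, so it varies by at most $R/n$. Hence the chord of $\Lambda$ over the interval exceeds $\Lambda$ by at most $\frac14\cdot\frac1n\cdot\frac Rn\le\frac14$.

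Now let

$$\psi(t)=\frac t\epsilon+\frac\delta{2n}\sum_{r\in T}\frac{t^r}{\mu(r)} ,$$

so that $\mathrm E_{Q_i}[\psi(\ell_i)]\le1+\delta$. Theorem 4, applied to the loss $\psi\circ L$, gives a monotone rule with $\mathrm E_{Q_i}[\psi(\ell_\sigma)]\le1+\delta$ for all $i$. This proves the first claim, and shows that $\mathrm E_{Q_i}[\ell_\sigma^r]\le(4n/\delta)\mu(r)$ for $r\in T$.

Interpolating between consecutive points of $T$ by Hölder's inequality, we get

$$\mathrm E_{Q_i}[\ell_\sigma^r]\le e^{1/4}\frac{4n}\delta\,\mu(r)\le\frac{6n}\delta\,\mu(r)\qquad\text{for all }r\in[1,2].$$

The same bound holds for every mixture. Since $1/\gamma\in(1,2]$ for $\alpha\ge2$, the first inequality of Lemma 1 yields (13). ∎

The first claim preserves (2), and the second can be much stronger. For example, if $\mu(2)=O(\epsilon^2)$, $M=1$, and $\delta$ and $d_2(P\|\mathcal Q)$ are constant, the bound of order two improves from $O(\sqrt\epsilon)$ to $O(\epsilon\log^{1/4}(1/\epsilon))$. If $L$ satisfies the assumptions of [8], so does $\psi\circ L$. Using [8, Theorem 4] in the proof then gives the same result, up to an arbitrarily small slack, for smoothed distribution weighted combinations.

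The order $\sqrt R$ is optimal for all combining rules based on the posteriors, including both (1) and (3).

**Theorem 10** *Let $L$ be the absolute loss. For every $k\ge2$, there is an instance with $2k^2\le R\le3k^2$ and the following property. If $h(x)=\sum_iw_i(x)h_i(x)$ satisfies (13), where $w(x)\in\Delta$ depends on $x$ only through $(p_1(x),\ldots,p_k(x))$, then $\kappa\ge(k-1)/16$.*

**Proof:** Let $f=0$, $t_j=e^{2kj}$ and $b_j=e^{-2kj-j^2}$. For each ordered pair $i\ne j$, create a point $x_{ij}$ with $Q_i(x_{ij})=Q_j(x_{ij})=b_j/(k-1)$ and no mass under the other sources. At this point, let $h_j=0$ and let all other hypotheses equal $t_j$. Each source has mass at most $2b_1<1$ on these points. Put the rest on a point of its own, where all hypotheses vanish. Then

$$\mu(r)=\max_i\frac1{k-1}\sum_{l\ne i}b_lt_l^r .$$

In particular $1/(e(k-1))\le\epsilon\le1$. With $M=t_k$, this gives the stated range of $R$.

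The points $x_{ij}$ and $x_{ji}$ have the same posteriors and thus the same weights, and one of $w_i,w_j$ is at most $1/2$ there. Counting over pairs, some $j$ has $w_j(x_{ij})\le1/2$ for at least $(k-1)/2$ indices $i$. At these points the loss $\ell$ of $h$ is at least $t_j/2$.

Let $r=1+j/k\in(1,2]$, so that $b_lt_l^r=e^{j^2-(l-j)^2}$ for all $l$. Since $\sum_{a\in\mathbb Z}e^{-a^2}<2$,

$$\mu(r)\le\frac{2e^{j^2}}{k-1},\qquad\mathrm E_{Q_j}[\ell^r]\ge\frac{b_j}2\Big(\frac{t_j}2\Big)^r\ge\frac{e^{j^2}}8\ge\frac{k-1}{16}\,\mu(r).$$

Take $\alpha=r/(r-1)\ge2$ and $P\propto Q_j\ell^{r-1}$. This is the equality case of Hölder's inequality, so $\mathcal L_P(h)=\big[d_\alpha(P\|Q_j)\,\mathrm E_{Q_j}[\ell^r]\big]^\gamma$. Since $d_\alpha(P\|Q_j)\ge d_\alpha(P\|\mathcal Q)$, (13) forces $\kappa\ge(k-1)/16$. ∎

## 6 Conclusion

The Rényi divergence guarantee for multiple source adaptation does not depend on convexity. It is attained, without slack, by minimizing the pooled loss over monotone selection rules. With a single weight per source, it is attained for a known target, while an unknown target costs a factor $\Theta(\log\omega)$. The guarantee extends to uncalibrated domain scores, and to moment bounds for all orders $\alpha\ge2$ at an optimal price of order $\sqrt{\log(M/\epsilon)}$. When the factor for weighted maximum rules is expressed in terms of $k$ alone, our bounds differ by a factor of order $\log\log k$, and we leave that gap open.
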